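# Long Queues in Global Games

Claude

*Autonomous unpublished manuscript*

***Abstract:*** *Grafenhofer and Kuhle (2021) find a continuum of steady states in a global game where agents privately observe the queue of attackers. We ask which steady state is reached when the queue starts out empty and forms over $N$ rounds. We assume normal errors and a uniform prior, and study equilibria in which the status quo falls below a threshold. For every $N$ there is exactly one. Suppose that attacking costs $c<1/2$, that agents recall their last $m$ observations of the queue, and that the precision $\alpha_y$ of these observations is high. Then the threshold stays close to the global games value $1-c$ until $N$ reaches about $mc^2\alpha_y/\ln\alpha_y$. Within two rounds it moves exponentially close to $1$, the edge of the dominance region, and it stays there for all larger $N$. For $c>1/2$ it moves to $0$ instead. For $m=1$ and high precision, the equilibria converge to a steady state with this extreme threshold. With perfect recall and high precision, the threshold stays close to $1-c$ at every horizon.*

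*MRS. TEASDALE: But I saw you with my own eyes!*
*CHICOLINI: Well, who you gonna believe, me or your own eyes?*
(From the film "Duck Soup.")

## 1 Introduction

In the standard global game of regime change, a bank of strength $\theta$ fails if and only if $\theta\le 1-c$, where $c$ is the cost of running (Morris and Shin, 2003, 2004). Grafenhofer and Kuhle (2021), henceforth GK, let depositors also see a noisy private signal of the queue in front of the bank. They study steady states, in which nobody wishes to revise her position. If the signal is precise, a whole interval of failure thresholds is consistent with a steady state.

GK construct these steady states by iterating on the queue. Their iteration begins with a queue that is long below some threshold $t$ and short above it, so the threshold is supplied by the initial condition. We ask what happens if the street is initially empty. Agents then build the queue from their own signals, revise their positions for $N$ rounds, and correctly anticipate the outcome when the bank opens.

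We assume normal errors and a uniform prior. For each $N$ there is then exactly one equilibrium in which the bank fails below a threshold $t_N$. One might expect $t_N$ to be near $1-c$. When the queue is observed with high precision $\alpha_y$, this is correct for short horizons, and it is correct for all horizons if agents remember everything. If agents recall only their last $m$ observations and $c\neq1/2$, it is correct only up to a critical horizon, which is asymptotically

$$N^*=m\,\min\{c,1-c\}^2\,\frac{\alpha_y}{\ln\alpha_y}. \tag{1}$$

Beyond that horizon, $t_N$ is exponentially close to $1$ if $c<1/2$, and to $0$ if $c>1/2$. Over almost the entire coordination region $(0,1)$, the bank's fate then depends on the cost of running and not on the bank's strength. For $m=1$, which is the iteration in GK, we prove that these equilibria converge to a steady state in their sense.

The intuition is as follows. Each round shrinks the range of fundamentals that produce a queue of intermediate length by a factor of order $\alpha_y^{-1/2}$. At the threshold, an agent sees a queue of about $1-c$. After $n$ rounds, the explanation that $\theta$ lies in this narrow range has a weight of roughly $\alpha_y^{-n/2}$. The explanation that the queue is full, and that she has misjudged it $m$ times, has a weight of roughly $e^{-mc^2\alpha_y/2}$. If $c<1/2$, an empty queue is less likely still. The first two weights cross at $N^*$. From then on, agents at the threshold rationally distrust what they see, and nearly all of them join. The equilibrium threshold equals the size of the attack at the threshold, so it moves to one.

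*Alternative interpretation:* The rounds can also be played by successive cohorts, such as creditors whose claims mature on different dates, each of which observes the last $m$ cohorts. Every action is then binding and nobody forgets anything. Corollary 1 shows that long horizons lead to the same extreme thresholds in this version.

*Related literature:* The global games approach originates with Carlsson and van Damme (1993). Dasgupta (2007) adds private observation of past actions, using a signal about $\Phi^{-1}(A)$, where $A$ is the size of the attack. Angeletos and Werning (2006) and Koh, Li and Uzui (2025) use the same transformation. It turns the signal about actions into a normal signal about $\theta$, and in our game it yields the threshold $1-c$ for all horizons and all lengths of recall. More generally, Mathevet and Steiner (2013) show that aggregate play in the critical state depends only on payoffs in a broad class of dynamic global games with private learning about the fundamental; see also Kováč and Steiner (2013). We borrow their method of working at the critical state. Our results show that such invariance fails for the GK signal, which measures the queue itself.

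Departures from the global games threshold are known in other dynamic settings. Dasgupta, Steiner and Stewart (2012) obtain investment whenever it is undominated, in long games with irreversible investment and exogenous learning. Calcagno et al. (2014) and Kuhle (2026) select efficient outcomes in two-player games with a preparation stage. In Koh, Li and Uzui (2025), payoffs depend on lagged play, and fast learning lets an initial shock persist. Our result requires no commitment, veto or initial shock, and either extreme can be selected. To our knowledge, the selection among the GK steady states, the critical horizon (1) and the role of recall are new.

*Organization:* Section 2 presents the model, a benchmark, and the threshold equilibrium. Section 3 states the results for long queues. Section 4 discusses their scope. The appendices prove the results of Section 3.

## 2 Model

A unit mass of agents faces a status quo of strength $\theta$, over which they hold an improper uniform prior. In each round $n=1,\dots,N$, agent $i$ either stands in the queue of attackers, $a_i^n=1$, or stays out, $a_i^n=0$. The queue has length $A^n=\int a_i^n\,di$. The status quo falls if $A^N\ge\theta$. Agent $i$ receives

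$$\sum_{n=1}^N\pi_n\,a_i^n\left(\chi_{\{A^N\ge\theta\}}-c\right),$$

where $c\in(0,1)$, $\pi_n>0$, and $\chi$ is the indicator function. The stakes $\pi_n$ in the preliminary rounds may be arbitrarily small. They serve only to break indifference.

The signals are

$$x_i=\theta+\sigma_x\epsilon_i,\qquad y_i^k=A^k+\sigma_y\epsilon_i^k. \tag{2}$$

All errors are independent and standard normal, with density $\phi$ and distribution function $\Phi$. We write $\alpha_x=\sigma_x^{-2}$, $\alpha_y=\sigma_y^{-2}$, $\sigma=\sigma_y$ and $z=\Phi^{-1}(1-c)$.

Let $m\in\{1,2,\dots,\infty\}$ be the length of recall. The timing is:

- In round 1, agent $i$ knows only $x_i$.
- In round $n+1$, she knows the date, $x_i$, and the signals $y_i^k$ for $k\in W_n:=\{k\ge1:n-m<k\le n\}$. She conditions on nothing else.
- After round $N$, payoffs are realized.

An agent's choice affects neither the aggregates nor her later information. She therefore queues whenever she assigns probability at least $c$ to the fall of the status quo.

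**Definition 1 (Equilibrium).** *Measurable functions $A^1,\dots,A^N$, with $R=\{\theta:A^N(\theta)\ge\theta\}$, form an equilibrium if, for all $\theta$ and $0\le n<N$,*

$$A^{n+1}(\theta)=P\Big(P\big[R\mid x_i,(y_i^k)_{k\in W_n}\big]\ge c\ \Big|\ \theta\Big). \tag{3}$$

*It is a threshold equilibrium if $R=(-\infty,t]$ for some $t$. A steady state is a single function $A$ that solves (3) with $m=1$ and $A^n=A^{n+1}=A^N=A$.*

Steady states are the equilibria of Definition 1 in GK. Their Proposition 4 and Example 1 exhibit a continuum of them for large $\alpha_y$. Our proofs do not use that result.

### 2.1 The Dasgupta (2007) Benchmark: Observing a Transformed Queue

Suppose for the moment that $y_i^k=\Phi^{-1}(A^k)+\sigma_y\epsilon_i^k$. The following computation is standard. Fix a threshold $t$, and suppose that $A^k(\theta)=\Phi(z-h_k(\theta-t))$ for $k\le n$. The information in round $n+1$ then amounts to one normal signal about $\theta$, with precision $h_{n+1}^2=\alpha_x+\alpha_y\sum_{k\in W_n}h_k^2$. Agents queue if this signal is at most $t+z/h_{n+1}$, so $A^{n+1}$ has the same form. Hence $t=A^N(t)=1-c$, whatever $N$, $m$, $\alpha_x$ and $\alpha_y$ may be.

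### 2.2 Observing the Queue Itself

We return to (2). Given a conjectured threshold $t$, put $s=(\theta-t)/\sigma_x$, $x=(x_i-t)/\sigma_x$ and $B_n(s)=A^n(t+\sigma_xs)$. In the first round, $B_1(s)=\Phi(z-s)$.

In round $n+1$, let $y=(y_i^k)_{k\in W_n}$ and $\mathbf B(s)=(B_k(s))_{k\in W_n}$. The posterior odds that the status quo falls are $J^-/J^+$, where

$$J^\pm(x,y)=\int_{\pm s>0}\phi(x-s)\exp\Big(-\frac{|y-\mathbf B(s)|^2}{2\sigma^2}\Big)\,ds. \tag{4}$$

It is convenient to standardize the signals. Let $X=\big(-x,\ (y-\mathbf B(0))/\sigma\big)$, with coordinates indexed by $\{0\}\cup W_n$. In state $s$ we have $X=p(s)+Z$, where $Z$ is a standard normal vector and

$$p(s)=\big(-s,\ (\mathbf B(s)-\mathbf B(0))/\sigma\big).$$

Dividing (4) by its integrand at $s=0$ gives

$$L^\pm(X)=\int_{\pm s>0}\Lambda(p(s),X)\,ds,\qquad \Lambda(p,X)=e^{p\cdot X-|p|^2/2}.$$

Agents queue if $X\in\Gamma:=\{(1-c)L^-\ge cL^+\}$. Therefore

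$$B_{n+1}(s)=F(p(s)),\qquad F(p):=P(p+Z\in\Gamma). \tag{5}$$

We suppress the dependence of $p$, $L^\pm$, $\Gamma$ and $F$ on $n$. The recursion (5) does not involve $t$, $N$ or $\alpha_x$.

**Proposition 1.** *There is exactly one threshold equilibrium. Its threshold is $t_N=B_N(0)$. This threshold does not depend on $\alpha_x$, and replacing $c$ by $1-c$ replaces $t_N$ by $1-t_N$. If $\alpha_x$ is sufficiently small, given $c,N,m$ and $\alpha_y$, there is no other equilibrium.*

*Proof.* 1.) Monotonicity: Suppose that $B_1,\dots,B_n$ are smooth with negative derivatives. Every coordinate of $p(s)$ is then positive for $s<0$ and negative for $s>0$. Hence $L^-/L^+$ is strictly increasing in every coordinate of $X$, and it runs from $0$ to $\infty$ as $X_0$ runs over $\mathbb R$. So ties have probability zero, and the smooth function $F$ has nonnegative partial derivatives, with $\partial_0F>0$. By (5), $B_{n+1}'<0$.

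2.) The threshold: For any conjecture $t$, the function $A^N(\theta)-\theta$ is continuous and strictly decreasing. The conjecture is confirmed if and only if $t=A^N(t)=B_N(0)$. By induction, replacing $c$ by $1-c$ replaces $B_n(s)$ by $1-B_n(-s)$.

3.) Other equilibria: Take any sequence of equilibria with $\sigma_x\to\infty$, and let $\hat B_n(s)=A^n(\sigma_xs)$. In these units, $R$ differs from $(-\infty,0]$ only within $[0,1/\sigma_x]$. Suppose that $\hat B_k\to B_k$ in $C^1$ on compact sets for all $k\le n$. By dominated convergence, the posteriors in round $n+1$ converge pointwise to those given by (4). Ties are null in the limit, so the indicators of the attack sets converge almost everywhere. Their Gaussian measures, and the gradients of these measures with respect to the mean, then converge locally uniformly. Thus $\hat B_{n+1}\to B_{n+1}$ in $C^1$ on compact sets. Since $B_N'<0$, the function $A^N$ is eventually decreasing on $[0,1]$, and $R$ is then a closed half-line. ∎

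In particular, $t_N=1/2$ for all $N$ if $c=1/2$, and results for $c>1/2$ are mirror images of those for $c<1/2$.

## 3 Long Queues

Our main result describes the threshold at every horizon but one.

**Proposition 2.** *Let $c<1/2$, $m<\infty$ and $\varepsilon>0$. There is $\kappa>0$ such that, for every sufficiently large $\alpha_y$, there is a round $\tau$ with $|\tau/N^*-1|\le\varepsilon$ and*

$$|t_N-(1-c)|\le\varepsilon\quad\text{for all }N<\tau,\qquad\qquad t_N\ge1-e^{-\kappa\alpha_y}\quad\text{for all }N>\tau .$$

*Proof.* See Appendix A. ∎

Longer recall postpones the jump in proportion to $m$. Perfect recall removes it.

**Proposition 3.** *Let $m=\infty$ and $c\in(0,1)$. Then $\sup_N|t_N-(1-c)|\to0$ as $\alpha_y\to\infty$.*

*Proof.* See Appendix A. ∎

Both proofs magnify the queue around the threshold. We show that, on the right scale, each round reproduces the shape $\Phi(z-u)$ of the first round, and that the errors do not accumulate. With perfect recall this continues forever. With bounded recall it ends when states with a full queue come to dominate the posterior.

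We now hold the precision fixed and identify the steady state that the queue reaches.

**Proposition 4.** *Let $c<1/2$ and $m=1$. There is $\kappa>0$ such that the following holds for every sufficiently large $\alpha_y$ and every $\alpha_x$.*

1. *The thresholds $t_N$ converge to some $t_\infty\ge1-e^{-\kappa\alpha_y}$.*
2. *The final queues $A^N$ of the threshold equilibria converge to a steady state $A$, at every $\theta$ except possibly one point $\theta^*$. In this steady state, the status quo falls if and only if $\theta\le t_\infty$.*
3. *We have $A\ge1-e^{-\kappa\alpha_y}$ on $(-\infty,\theta^*]$ and $A\le e^{-\kappa\alpha_y}$ on $(\theta^*,\infty)$, where $t_\infty<\theta^*\le t_\infty+\sigma_xe^{-\kappa\alpha_y}$.*

*Proof.* See Appendix B. ∎

In the steady states that GK construct, the queue collapses exactly at the failure threshold. In the selected steady state it collapses strictly above it. Thus there is a thin band of banks that face an almost complete run and survive.

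**Example 1.** Let $m=1$ and let $\alpha_y$ be sufficiently large. Compare the costs $c=.49$ and $c=.51$. With one round, the thresholds are $.51$ and $.49$. With enough rounds, they exceed $.99$ and fall below $.01$, respectively.

The effect does not require that early actions be nonbinding.

**Corollary 1.** *Let $c<1/2$ and $m<\infty$. Suppose that the rounds are played by $N$ cohorts of equal size, and that the status quo falls if $\frac1N\sum_nA^n\ge\theta$. There is exactly one threshold equilibrium, and its threshold $\bar t_N$ satisfies*

$$\sup_N\Big|\bar t_N-\big(1-c\min\{1,N^*/N\}\big)\Big|\to0\qquad\text{as }\alpha_y\to\infty .$$

*Proof.* The recursion (5) is unchanged. Step 2 in the proof of Proposition 1 now gives $\bar t_N=\frac1N\sum_{n\le N}t_n$. Insert the bounds of Proposition 2 and let $\varepsilon\to0$. ∎

## 4 Discussion

If agents have to build the queue that they observe, the GK model has a single threshold equilibrium. With precise signals, its threshold is close to the familiar $1-c$ if the wait is short or recall is perfect. If the wait is long, recall is bounded and $c\ne1/2$, it lies at the edge of a dominance region. The length of the wait, which plays no role in the benchmark of Section 2.1, can therefore decide whether the bank survives.

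These results have limits. Equilibria without a threshold are excluded only for small $\alpha_x$, with a bound that depends on $N$ and $\alpha_y$. The results of Section 3 require high precision, and we do not determine the long-run threshold when the queue is observed with substantial noise. The mechanism uses the unbounded support of the errors, and formula (1) reflects their normal tails. Finally, the threshold is determined by behavior in an exponentially thin set of states. We do not claim that the selection survives aggregate noise or a finite population.

## Appendix A: Proofs of Propositions 2 and 3

By Proposition 1 we may assume $c<1/2$. Recall that $t_n=B_n(0)$.

We use some Gaussian bounds that do not depend on the dimension. Let $F(p)=P(p+Z\in\Gamma)$ for any Borel set $\Gamma$, and let $v$ be a unit vector. Then $\partial_vF$ and $\partial_v^2F$ are the covariances of $\chi_\Gamma(p+Z)$ with $v\cdot Z$ and $(v\cdot Z)^2$. By Cauchy–Schwarz,

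$$|\partial_vF|\le\sqrt{F(1-F)}\le\tfrac12,\qquad|\partial_v^2F|\le\tfrac1{\sqrt2}. \tag{6}$$

Taking the supremum over $\Gamma$ in the first bound gives the inequality in

$$E|\Lambda(p,Z)-\Lambda(p',Z)|\le|p-p'|,\qquad E\,\Lambda(p,Z)^2=e^{|p|^2}. \tag{7}$$

### A.1 Regular Rounds

Define the widths $w_1=1$ and $w_{n+1}=\sigma/|B_n'(0)|$, and the magnified queues $\beta_n(u)=B_n(w_nu)$. Set

$$\mu=\frac{\phi(z)}2,\qquad d_-=c,\qquad d_+=1-c,\qquad T=\frac{m}{2\sigma^2\ln(1/\sigma)}.$$

Thus $N^*=c^2T$, and $T=\infty$ if $m=\infty$. Fix $0<\delta<\min\{c/5,(1-2c)/6\}$. Choose $M=M(\delta)\ge1$ with $\Phi(z-M)\le\delta/2$. Then also $\Phi(z+M)\ge1-\delta/2$.

Call round $n$ *$\delta$-regular* if

- (R1) $|\beta_n(u)-\Phi(z-u)|\le\delta$ for all $u$;
- (R2) $|\beta_n'(0)|\ge\mu$, and $|\beta_n'|,|\beta_n''|\le1$ on $[-1,1]$.

Round 1 is $\delta$-regular. Below, $O(\cdot)$, $o(1)$ and $o_P(1)$ refer to $\sigma\to0$ with all constants fixed. They are uniform over the rounds $n$ that satisfy the stated hypotheses.

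Suppose that rounds $1,\dots,n$ are $\delta$-regular. Since $w_{k+1}/w_k=\sigma/|\beta_k'(0)|$, conditions (R2) and (R1) give, for $k\le n$,

$$\sigma\le w_{k+1}/w_k\le\sigma/\mu, \tag{8}$$

$$|B_k(s)-t_k|\ge d_\pm-3\delta\quad\text{whenever }\pm s\ge Mw_k. \tag{9}$$

Let $q(u)=p(w_{n+1}u)$, so that $\beta_{n+1}=F\circ q$. Let $\mathbf e$ be the unit vector of coordinate $n$, and let $\zeta=Z_n$. On every fixed bounded interval,

$$q(u)=-u\mathbf e+O(\sigma),\qquad q'(u)=-\mathbf e+O(\sigma),\qquad q''(u)=O(\sigma). \tag{10}$$

To see this, write $q_k(u)=(\beta_k(g_ku)-\beta_k(0))/\sigma$ with $g_k=w_{n+1}/w_k\le(\sigma/\mu)^{n+1-k}$. We have $q_n'(0)=-1$, and (R2) gives $|q_k'|\le g_k/\sigma$ and $|q_k''|\le g_k^2/\sigma$. The sums $\sum_{k<n}g_k/\sigma$ and $\sum_{k\le n}g_k^2/\sigma$ are $O(\sigma)$. Finally, $q_0(u)=-w_{n+1}u$ with $w_{n+1}\le\sigma/\mu$.

The next lemma controls distant states by tests, as in Le Cam's proof of the Bernstein–von Mises theorem (see van der Vaart, 1998, Chapter 10).

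**Lemma 1.** *If rounds $1,\dots,n$ are $\delta$-regular, then*

$$\frac{L^\pm(Z)}{w_{n+1}}=\frac{\Phi(\mp\zeta)}{\phi(\zeta)}+Q^\pm+o_P(1)$$

*with $Q^\pm\ge0$. For each sign, $Q^\pm=o_P(1)$ if $n\le(d_\pm-4\delta)^2T$.*

*Proof.* Fix a sign and a large constant $K$. Let

$$\mathcal E=\Big\{X:\ |X_0|\le K,\quad\Big|\sum_{k=j}^nX_k\Big|\le K(n-j+1)\ \text{ for all }j\in W_n\Big\}.$$

Then $P(Z\notin\mathcal E)\le4\sum_{l\ge1}e^{-lK^2/2}$. For every Borel set $S$ of states,

$$E\Big[\chi_{\mathcal E}(Z)\int_S\Lambda(p(s),Z)\,\frac{ds}{w_{n+1}}\Big]=\int_SP\big(p(s)+Z\in\mathcal E\big)\,\frac{ds}{w_{n+1}}. \tag{11}$$

Let $j_0=\min W_n$. We split the half-line $\pm s>0$ into four regions.

1.) $|s|\le K^2w_{n+1}$. By (7) and (10), this region contributes $\int_0^{K^2}e^{\mp u\zeta-u^2/2}du+o_P(1)$. As $K\to\infty$, the integral tends to $\Phi(\mp\zeta)/\phi(\zeta)$.

2.) $K^2w_{n+1}<|s|\le Mw_n$. By (R2), $|\beta_n(v)-\beta_n(0)|\ge\mu|v|/2$ for $|v|\le\mu$. By monotonicity, $|\beta_n(v)-\beta_n(0)|\ge\lambda|v|$ for $|v|\le M$, where $\lambda=\mu^2/(2M)$. With (8), this gives $|q_n(u)|\ge\lambda|u|$ in the region. Since $|X_n|\le K$ on $\mathcal E$, the quantity (11) is at most $\int_{K^2}^\infty\Phi(K-\lambda u)\,du$. This tends to $0$ as $K\to\infty$.

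3.) $Mw_n<|s|\le Mw_{j_0}$. For $j_0<j\le n$, consider the shell $Mw_j<|s|\le Mw_{j-1}$, and let $l=n-j+1$. By (9), the $l$ coordinates $p_j(s),\dots,p_n(s)$ have the same sign and absolute values of at least $(d_\pm-3\delta)/\sigma$. For small $\sigma$, the normal tail bound for their sum gives

$$P\big(p(s)+Z\in\mathcal E\big)\le\nu^l,\qquad\nu:=\exp\Big(-\frac{(d_\pm-3.5\,\delta)^2}{2\sigma^2}\Big).$$

By (8), the shell has length at most $M\sigma^{-l-1}w_{n+1}$. Over the whole region, (11) is thus at most $M\sum_{l\ge1}\sigma^{-l-1}\nu^l=o(1)$.

4.) $|s|>Mw_{j_0}$. Define $Q^\pm$ as the contribution of this region. Here (9) holds for all $k\in W_n$. The coordinate $X_0$ is independent of the others, and $\int P(|Z_0-s|\le K)\,ds=2K$. Since $w_{n+1}\ge\sigma^n$, the quantity (11) is at most $2K\nu^{\min\{m,n\}}\sigma^{-n}$. This is $o(1)$ if $n\le m$, because $\nu/\sigma\to0$. It is also $o(1)$ if $m<n\le(d_\pm-4\delta)^2T$, because then $\sigma^{-n}\le\exp\big(m(d_\pm-4\delta)^2/2\sigma^2\big)$.

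The lemma follows from Markov's inequality, on letting first $\sigma\to0$ and then $K\to\infty$. ∎

**Lemma 2.** *There is $\eta=\eta(\delta)\in(0,\delta)$ with the following property. Suppose that rounds $1,\dots,n$ are $\delta$-regular and that $n\le(1-c-4\delta)^2T$. Then:*

1. *$t_{n+1}\ge1-c-o(1)$.*
2. *If $n\le(c-4\delta)^2T$, then $t_{n+1}=1-c+o(1)$.*
3. *If $t_{n+1}\le1-c+\eta$ and $\sigma$ is small, then round $n+1$ is $\delta$-regular.*
4. *If $m<\infty$ and $n\ge(c+2\delta)^2T$, then $t_{n+1}=1-o(1)$.*

*Proof.* By Lemma 1,

$$\frac{(1-c)L^-(Z)-cL^+(Z)}{w_{n+1}}=\frac{\Phi(\zeta)-c}{\phi(\zeta)}+(1-c)Q^-+o_P(1).$$

The first term on the right is positive exactly when $Z\in H:=\{X:X_n>-z\}$, and $P(Z\in H)=1-c$. Recall that $t_{n+1}=P(Z\in\Gamma)$.

1. Since $Q^-\ge0$, we have $P(Z\in H\setminus\Gamma)=o(1)$.

2. Now $Q^-=o_P(1)$, so $P(Z\in\Gamma\setminus H)=o(1)$ as well.

3. By part 1, $P(Z\in\Gamma\triangle H)\le2\eta$ for small $\sigma$. Cauchy–Schwarz and (7) give, for $|u|\le M$,
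$$|F(-u\mathbf e)-\Phi(z-u)|\le e^{M^2/2}\sqrt{2\eta},\qquad|\partial_{\mathbf e}F(0)-\phi(z)|\le\sqrt{2\eta}.$$
Choose $\eta$ so that $e^{M^2/2}\sqrt{2\eta}\le\min\{\delta,\mu\}/4$. By (6) and (10), we obtain $|\beta_{n+1}'(0)|\ge\mu$, and $|\beta_{n+1}(u)-\Phi(z-u)|\le\delta/2$ on $[-M,M]$. Monotonicity and the choice of $M$ then give (R1) on all of $\mathbb R$. On $[-1,1]$, (6) and (10) give $|\beta_{n+1}'|\le\frac12+O(\sigma)$ and $|\beta_{n+1}''|\le\frac1{\sqrt2}+O(\sigma)$. This proves (R2).

4. For $s\in[-1,0]$ and $k\in W_n$ we have $0\le B_k(s)-t_k\le c+\delta$. Hence $|p(s)|^2\le D^2:=1+m(c+\delta)^2/\sigma^2$, and $L^-(Z)\ge e^{-D|Z|-D^2/2}$. By (8),
$$\frac1{w_{n+1}}\ge\Big(\frac\mu\sigma\Big)^n\ge\exp\Big((1-o(1))\frac{m(c+2\delta)^2}{2\sigma^2}\Big).$$
Thus $L^-/w_{n+1}\to\infty$ in probability. By Lemma 1, $L^+/w_{n+1}$ is bounded in probability. ∎

*Proof of Proposition 3.* If $m=\infty$, then $T=\infty$. For small $\sigma$, parts 2 and 3 of Lemma 2 show by induction that every round is $\delta$-regular. Hence $|t_N-(1-c)|\le\delta$ for all $N$, and $\delta$ can be taken arbitrarily small. ∎

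### A.2 The Critical Round

From now on $m<\infty$. The next lemma shows that a small excess of the queue over $1-c$ tips it permanently. It adapts the invariance argument in Lemma 2 of GK to a queue that is uncontrolled on a short interval $(0,w)$.

**Lemma 3.** *Let $\eta\in(0,c)$. For every sufficiently small $\rho>0$, the following holds for small $\sigma$, with $r=e^{-\rho^2/4\sigma^2}$. Suppose that $n\ge m$, that $0<w\le e^{-m(c-\rho)^2/2\sigma^2}$, and that*

$$t_k\ge1-c-\rho\quad\text{and}\quad B_k(w)\le\rho\qquad\text{for all }k\in W_n. \tag{12}$$

*Then $B_{n+1}(w)\le r$. If in addition $t_n\ge1-c+\eta$, then $t_{n+1}\ge1-r$.*

*Proof.* The vector $Z$ has fixed dimension $m+1$, so $P(|Z|>\rho/\sigma)\le r$ for small $\sigma$. In a true state $s_0$, it therefore suffices to consider signals with $|x-s_0|\le\rho/\sigma$ and $|y-\mathbf B(s_0)|\le\rho$. Put $I^\pm=-2\sigma^2\ln J^\pm$. The constants in $O(\rho)$ below depend only on $m$.

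1.) Let $s_0=w$. Restricting (4) to $s\in[w,w+1]$ gives $I^+\le O(\rho)$. Every $s<0$ has $|y-\mathbf B(s)|\ge1-c-3\rho$, so $I^-\ge(1-c)^2-O(\rho)$. For small $\rho$, we get $J^-/J^+\to0$, and the agent stays out.

2.) Let $s_0=0$ and $t_n\ge1-c+\eta$. For $s<0$ we have $t_k\le B_k(s)\le1$. Restricting (4) to $s\in[-1,0]$ thus gives

$$I^-\le(m-1)c^2+(c-\eta)^2+O(\rho).$$

The states in $(0,w)$ contribute at most $w$ to $J^+$. The states $s\ge w$ have $|y-\mathbf B(s)|^2\ge m(1-c)^2-O(\rho)$. Since $1-c>c$, it follows that $I^+\ge mc^2-O(\rho)$. If $\rho$ is small relative to $\eta$, then $J^-/J^+\to\infty$, and the agent queues. ∎

*Proof of Proposition 2.* Choose $\delta\le\varepsilon$ so small that $(c-4\delta)^2>(1-\varepsilon)c^2$ and $(c+2\delta)^2<(1+\varepsilon)c^2$. Take $\eta=\eta(\delta)$ from Lemma 2. Let $\tau$ be the first round with $t_\tau>1-c+\eta$. Since $t_1=1-c$, we have $\tau\ge2$.

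1.) Rounds up to $\tau$: Let $n_1=\lceil(c+2\delta)^2T\rceil$. Since $6\delta<1-2c$, we have $n_1\le(1-c-4\delta)^2T$ for small $\sigma$. By part 3 of Lemma 2, all rounds $n\le\min\{\tau-1,n_1\}$ are $\delta$-regular. If $\tau>n_1$, part 4 gives $\tau=n_1+1$. Hence $\tau\le n_1+1$, and every round $N<\tau$ is $\delta$-regular, so that $|t_N-(1-c)|\le\varepsilon$. Part 2 gives $\tau-1>(c-4\delta)^2T$. Therefore $|\tau/N^*-1|\le\varepsilon$. Finally, part 1 gives

$$t_n\ge1-c-o(1)\qquad\text{for all }n\le\tau. \tag{13}$$

2.) A short interval: Take $\rho\le\delta$ as in Lemma 3, and let $\delta'=\rho/5$ and $n_0=\lfloor(c-4\delta')^2T\rfloor$. Apply parts 2 and 3 of Lemma 2 with $\delta'$ in place of $\delta$. All rounds $n\le n_0$ are then $\delta'$-regular and have $t_n=1-c+o(1)$. In particular, $n_0<\tau$. Put $w=M(\delta')\,w_{n_0-m+1}$. By (R1), $B_k(w)\le2\delta'\le\rho$ for $k\in W_{n_0}$. By (8), for small $\sigma$,

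$$w\le M(\delta')(\sigma/\mu)^{n_0-m}\le e^{-m(c-\rho)^2/2\sigma^2}\le r.$$

3.) Rounds after $\tau$: Condition (12) holds at $n_0$. Suppose that it holds at some $n\ge n_0$. Lemma 3 gives $B_{n+1}(w)\le r\le\rho$. If $n<\tau$, then $t_{n+1}\ge1-c-\rho$ by (13). If $n\ge\tau$, then inductively $t_n\ge1-c+\eta$, and Lemma 3 gives $t_{n+1}\ge1-r\ge1-c+\eta$. So (12) holds for all $n\ge n_0$. Since $w\le r$, we conclude that

$$B_n(0)\ge1-r\quad\text{and}\quad B_n(r)\le r\qquad\text{for all }n>\tau, \tag{14}$$

where $r=e^{-\kappa/\sigma^2}$ and $\kappa=\rho^2/4$. ∎

## Appendix B: Proof of Proposition 4

Let $m=1$. Fix any $\varepsilon$ in Proposition 2, and take $\kappa$, $r$ and $\tau$ from (14). Let $\mathcal C$ be the convex set of nonincreasing functions $B:\mathbb R\to[0,1]$ with $B(0)\ge1-r$ and $B(r)\le r$. Then $B_n\in\mathcal C$ for all $n>\tau$.

For $B\in\mathcal C$, define $J^\pm$ by (4), and let $\ell=\ln(J^-/J^+)$ and $\ell_0=\ln\frac c{1-c}$. With independent standard normal $\epsilon,\epsilon'$, put

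$$G_B(s,a)=P\big(\ell(s+\epsilon,\,a+\sigma\epsilon')\ge\ell_0\big).$$

The recursion becomes $B_{n+1}(s)=G_{B_n}(s,B_n(s))$. As in Proposition 1, $\ell$ is strictly decreasing in $x$ and nondecreasing in $y$. Hence the smooth function $G_B$ is nonincreasing in $s$ and nondecreasing in $a$.

Write $k(b)=e^{-(y-b)^2/2\sigma^2}$ and $Y=(1+|y|)/\sigma^2$. Then

$$|\ln k(b)-\ln k(b')|\le Y|b-b'|\qquad\text{for }b,b'\in[0,1]. \tag{15}$$

Set $\gamma=\min\{\kappa,1\}/10$, and define

$$D_1=(-\infty,r]\times[1-\gamma,1],\qquad D_0=[0,\infty)\times[0,\gamma],\qquad r'=e^{-\gamma^2/4\sigma^2}.$$

**Lemma 4.** *For small $\sigma$ and all $B,\tilde B\in\mathcal C$:*

1. *$G_B\ge1-r'$ on $D_1$, and $G_B\le r'$ on $D_0$.*
2. *If $s\in[0,r]$, and both $a$ and $G_B(s,a)$ lie in $[\gamma,1-\gamma]$, then $\partial_aG_B(s,a)\ge2$.*
3. *If $U\subset[0,r]$ is an interval, and $(s,a)$ and $(s,\tilde a)$ lie in the same set $D_i$, then*
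$$|G_B(s,a)-G_{\tilde B}(s,\tilde a)|\le\tfrac14|a-\tilde a|+\tfrac14\sup_{\mathbb R\setminus U}|B-\tilde B|+C_\sigma|U|,$$
*where $C_\sigma<\infty$ depends only on $\sigma$ and $c$.*

*Proof.* 1.) By monotonicity, it suffices to consider the points $(r,1-\gamma)$ and $(0,\gamma)$. With probability at least $1-r'$ we have $|\epsilon|,|\epsilon'|\le\gamma/\sigma$. We work on this event, with $I^\pm=-2\sigma^2\ln J^\pm$.

At $(r,1-\gamma)$, the states in $[-1,0]$ give $I^-\le5\gamma^2+o(1)$. Splitting $J^+$ at $r$ gives $I^+\ge\min\{2\kappa,(1-3\gamma)^2\}-o(1)$. So the agent queues. At $(0,\gamma)$, the states in $[r,1]$ give $I^+\le5\gamma^2+o(1)$, while $I^-\ge(1-3\gamma)^2$. So the agent stays out.

2.) Choose $K$ with $P(|\epsilon|>K-1)+P(|\epsilon'|>K)<\gamma$. The box $\{|x|\le K,\ |y-a|\le K\sigma\}$ has probability above $1-\gamma$. It thus contains a signal at which the agent queues and one at which she stays out. By continuity, it contains a point $(x_0,y_0)$ with $\ell(x_0,y_0)=\ell_0$. For small $\sigma$, we have $y_0\pm\sigma\in[0,1]$. In the rest of this step, $|x|\le K$ and $y\in[0,1]$, so that $Y\le2/\sigma^2$.

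First we vary $y$. Split $J^+=J^+_{\rm hi}+J^+_{\rm lo}$ according to whether $B(s)>1-\gamma$ or not. The states in $J^+_{\rm hi}$ lie in $[0,r]$. So (15) gives $J^+_{\rm hi}/J^-=O(re^{2\gamma/\sigma^2})=o(1)$. At $(x_0,y_0)$ we therefore have $J^+_{\rm lo}/J^-=\frac{1-c}c-o(1)$. Raising $y$ by $\sigma$ multiplies $k(b)$ by $e^{b/\sigma}$, times a factor that does not depend on $b$. It thus multiplies $J^+_{\rm lo}/J^-$ by at most $e^{-(\gamma-r)/\sigma}$. It follows that $\ell(x_0,y_0\pm\sigma)\to\pm\infty$, uniformly in $B$, $s$ and $a$.

Next we vary $x$. On each of $(-\infty,0]$ and $[r,\infty)$, the weight $k(B(s))$ varies by a factor of at most $e^{rY}\le2$. On $[0,r]$, the ratio $\phi(x-s)/\phi(x_0-s)$ is bounded above and away from zero. Hence $|\ell(x,y)-\ell(x_0,y)|$ is bounded by a constant that depends only on $K$.

For small $\sigma$, an agent with $|x|\le K$ therefore uses a cutoff $\bar y(x)$ for $y$ that lies within $\sigma$ of $y_0$, and so within $(K+1)\sigma$ of $a$. Consequently,

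$$\partial_aG_B(s,a)=\frac1\sigma\,E\,\phi\Big(\frac{\bar y(s+\epsilon)-a}\sigma\Big)\ge\frac{(1-\gamma)\,\phi(K+1)}\sigma\ge2 .$$

3.) By (6) and part 1, $|\partial_aG_B|\le\sqrt{r'}/\sigma\le\frac14$ on $D_0\cup D_1$. It remains to vary $B$. Let $\Delta=\tilde B-B$ and $d=\sup_{\mathbb R\setminus U}|\Delta|$, and consider $B+v\Delta\in\mathcal C$ for $v\in[0,1]$. Let $\xi(y)$ solve $\ell(\xi,y)=\ell_0$. Then $G=E\,\Phi(\xi(y)-s)$, where $y=a+\sigma\epsilon'$. The constants $C$ below depend only on $c$.

By (15), $\ell(x,y)$ is within $Y$ of $\ln(\Phi(-x)/\Phi(x))$, whose absolute value is at least $|x|/2$. Hence $1+|\xi|\le CY$.

An $\mathcal N(x,1)$ variable conditioned on either sign has density at most $1+|x|$, by the Mills ratio bound. By (15), the posterior density of the state at $(\xi(y),y)$ is thus at most $CYe^{rY}$ conditional on a negative state, and at most $CYe^{Y}$ conditional on a positive state. Let $E^\pm$ denote these conditional expectations. Then

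$$-\partial_x\ell=E^+[s]-E^-[s]\ge E^-|s|\ge\frac{e^{-rY}}{CY},$$

$$|\partial_v\ell|\le Y\big(E^-|\Delta|+E^+|\Delta|\big)\le Y\big(2d+CYe^Y|U|\big).$$

The implicit function theorem gives

$$|\partial_v\xi|\le CY^2e^{rY}\big(d+Ye^Y|U|\big).$$

The right side is square integrable under the normal law of $y$. Moreover, $E[Y^4e^{2rY}]\le C\sigma^{-8}$, because $r\le\sigma^2$. By (6), $\phi^2\le\Phi(1-\Phi)$. Part 1 therefore gives $E\,\phi(\xi-s)^2\le\min\{G,1-G\}\le r'$. By Cauchy–Schwarz,

$$|\partial_vG|\le E\big[\phi(\xi-s)\,|\partial_v\xi|\big]\le C\sigma^{-4}\sqrt{r'}\,d+C_\sigma|U|.$$

The coefficient of $d$ is at most $\frac14$ for small $\sigma$. Integrating over $v$ completes the proof. ∎

### B.1 Iteration

Fix a small $\sigma$, so that Lemma 4 holds and $r,r'<\gamma$. For $n>\tau$, let $U_n=\{s:\gamma<B_n(s)<1-\gamma\}$. This is a nonempty open interval whose closure lies in $(0,r)$. To its left we have $(s,B_n(s))\in D_1$, and to its right we have $(s,B_n(s))\in D_0$. By part 1 of Lemma 4, such states remain on their side in all later rounds, and $\overline{U}_{n+1}\subset U_n$.

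1.) The intervals shrink to a point: Suppose that $s_1<s_2$ lie in every $U_n$. Let $a_j=B_n(s_j)$, so that $a_1>a_2$. For $a\in[a_2,a_1]$, monotonicity places $G_{B_n}(s_1,a)$ between $B_{n+1}(s_2)$ and $B_{n+1}(s_1)$, and hence in $[\gamma,1-\gamma]$. Part 2 of Lemma 4 gives

$$B_{n+1}(s_1)-B_{n+1}(s_2)\ge G_{B_n}(s_1,a_1)-G_{B_n}(s_1,a_2)\ge2\big(B_n(s_1)-B_n(s_2)\big).$$

A bounded positive difference cannot double forever. Thus $|U_n|\to0$, and $\bigcap_nU_n=\{s^*\}$ for some $s^*\in(0,r)$.

2.) The queues converge: For $j>\tau$, put

$$\Omega_j=\limsup_{n,n'\to\infty}\ \sup_{\mathbb R\setminus U_j}|B_n-B_{n'}| .$$

Part 3 of Lemma 4 gives $\Omega_j\le\frac12\Omega_j+C_\sigma|U_j|$, so $\Omega_j\to0$. Since $\Omega_j$ is nondecreasing in $j$, it is zero for every $j$. Hence $B_n$ converges, uniformly outside each $U_j$, to a function $B$ that is continuous on $\mathbb R\setminus\{s^*\}$. Define $B(s^*)$ as the left limit. Then $B\in\mathcal C$, with $B\ge1-r'$ on $(-\infty,s^*]$ and $B\le r'$ on $(s^*,\infty)$.

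3.) The limit is a steady state: Apply part 3 of Lemma 4 to $B_n$, $B$ and $U_j$. Letting $n\to\infty$ and then $j\to\infty$ gives $B(s)=G_B(s,B(s))$ for $s\ne s^*$. Since $G_B$ is continuous, the identity extends to $s^*$ from the left.

Because $s^*>0$, we have $t_N=B_N(0)\to t_\infty:=B(0)\ge1-r$. Put

$$A(\theta)=B\big((\theta-t_\infty)/\sigma_x\big),\qquad\theta^*=t_\infty+\sigma_xs^* .$$

The function $A(\theta)-\theta$ is strictly decreasing and vanishes at $t_\infty$. So the status quo falls exactly on $(-\infty,t_\infty]$, and the identity $B(s)=G_B(s,B(s))$ is the steady state condition of Definition 1. For $\theta\ne\theta^*$, locally uniform convergence gives $A^N(\theta)=B_N((\theta-t_N)/\sigma_x)\to A(\theta)$. Proposition 4 follows, with $\min\{\kappa,\gamma^2/4\}$ in place of $\kappa$. ∎
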